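\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\Off}{\operatorname{Off}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Bayes-Optimal Selection at a Triply Logarithmic Cost in Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An experimenter spends $T$ samples on independent Bayesian arms and then
selects one. The optimal policy solves a dynamic program of exponential
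size, and constant-factor approximations of its value do not control
simple regret. We ask how many more samples an efficient policy needs in
order to lose nothing. For arbitrary explicitly given independent arms,
we give a deterministic polynomial-time policy that uses
$O(T\log\log\log(1/\eps))$ samples on every run and comes within $\eps$ of
the optimal simple regret for budget $T$. With $O(T\log\log N)$ samples,
where $N$ is the input length, it has no loss at all. We then show that
the triple logarithm is intrinsic. Under the Exponential Time Hypothesis
it cannot be replaced by a constant, or by any of its powers below $1/2$,
even if the regret may exceed the optimum by a constant factor.
The upper bound also covers unknown budgets and setup costs, and gives
certificates for stopping an evaluation.
\end{abstract}

\section{Introduction}

Choosing the best of several alternatives from a limited number of trials
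is among the oldest problems of sequential design. Once priors are fixed,
backward induction describes the best possible experiment, but its state
space is the product of the state spaces of the alternatives.
\citet{madani2004} posed the resulting computational problem in the
context of model selection.

Consider $n$ independent arms with known priors and latent means
$\theta_i\in[0,1]$. A policy $\pi$ plays arms adaptively and then selects
an arm $J$. Its value and simple regret are
\[
 V(\pi)=\E[\theta_J],\qquad \SR(\pi)=\E[\max_i\theta_i]-V(\pi).
\]
Let $\OPT_T$ and $\SR_T$ be the best value and regret among policies that
never make more than $T$ plays. A line of work beginning with
\citet{GM07} obtains a constant fraction of $\OPT_T$ by rounding linear
programs. Our starting point is \citet{guha2026}, who obtains the fraction
$0.43$ in general and $1-e^{-1}-o(1)$ in a non-vanishing regime, and shows
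that the relaxations permit no more.

Suppose, however, that all candidates have accuracy between $0.90$ and
$0.95$. Selecting blindly is then a $0.94$ approximation, and the purpose
of the experiment lies in the remaining few percent. A measure that
respects this is the number of samples needed to do \emph{as well as} the
optimal policy. Say that a policy has \emph{overhead} $r$ if it makes at
most $rT$ plays on every run. What overhead does polynomial-time
computation require?

We determine the answer up to a power. For every instance and every
$T$, an efficient policy achieves
\begin{align*}
 \SR(\ALG)&\le\SR_T+\eps &&\text{with overhead }O(\log\log\log(1/\eps)),\\
 \SR(\ALG)&\le\SR_T      &&\text{with overhead }O(\log\log N),
\end{align*}
where $N$ is the input length and the constants are absolute
(Theorem~\ref{thm:main}). No smoothness, symmetry or conjugacy of the
priors is assumed. Conversely, under the Exponential Time Hypothesis
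(ETH), neither overhead can be replaced by its $\gamma$th power for any
$\gamma<1/2$, even if $\SR_T$ is multiplied by an arbitrary constant
(Theorem~\ref{thm:hard}). In particular, no fixed multiple of the budget
compensates for bounded computation.

The algorithm has three parts. Section~\ref{sec:thresholds} gives one
policy whose probability of missing a quality threshold is at most five
times the optimum, plus $\eps$, for all thresholds at once.
Section~\ref{sec:few} approximates the optimal regret within a factor
$O(n^2)$. Section~\ref{sec:cut} truncates the arms so that only
$O(\log(1/\eps))$ remain, and removes these factors by recursion.
Section~\ref{sec:hard} proves the lower bound through a game in which
cheap observations determine what expensive ones can later reveal.
Section~\ref{sec:extensions} treats certificates, unknown budgets and
setup costs.

\subsection{Related work}

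\paragraph{Budgeted learning.}
Constant-factor guarantees for the value appear in
\citet{GM07,GM13}, \citet{Ma18} and \citet{guha2026}. Applying such an
algorithm repeatedly to the remaining improvement gives error $\eps$ with
overhead $O(\log(1/\eps))$. We use the Markov description of arms from this
literature. The example of Section~\ref{sec:extensions}, the setup-cost
model and the question of certifying the value of further evaluation are
taken from \citet{guha2026}.

\paragraph{Probing with a larger budget.}
The closest results concern arms that one play resolves.
\citet{GGM10} minimize the expected smallest probed value nonadaptively,
using extra budget. \citet{WGW22} compete with the adaptive optimum and
obtain a factor $4$ with overhead $O(\log\log m)$ for values in
$\{0,\dots,m\}$. We borrow their idea of an adaptive bisection whose tests
need not be monotone. They bisect over values; we bisect over failure
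rates and over a doubly exponential list of prices.

\paragraph{Bayesian best-arm identification.}
\citet{komiyama2021} match the optimal Bayesian simple regret within a
constant factor for Bernoulli arms and a fixed smooth prior, as
$T\to\infty$. \citet{atsidakou2022} give prior-dependent bounds on the
probability of misidentification. Our comparison is with the optimal
policy of the given instance at the given budget.

\paragraph{Index policies.}
When plays are priced and the selected arm must be fully evaluated, an
index policy is optimal \citep{weitzman1979,dumitriu2003};
\citet{xie2026} apply this to model evaluation. Our priority searches
follow the block argument of \citet{weber1992}, and the index of
Section~\ref{sec:thresholds} is of the risk-sensitive kind studied by
\citet{denardo2007}.

\section{Policies and searches}
\label{sec:model}

Each arm is a finite acyclic Markov chain with transition probabilities
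$p_{uv}$. It moves only when played, independently of the other arms, and
its state records its number of plays. Selecting it at state $u$ pays
$r_u\in[0,1]$. At every state with successors we assume
\begin{equation}\label{eq:sub}
 r_u\le\sum_v p_{uv}r_v .
\end{equation}
Posterior means and posterior expected utilities satisfy \eqref{eq:sub}
with equality. The Bayes value of a decision about the selected arm also
satisfies it. The input lists the chains with rational data and has length
$N$. For example, Bernoulli arms need $O(nT^2)$ states. We assume $T\le N$,
since otherwise every arm can be played to its end. Logarithms have base
two, $0<\eps\le1/16$, and
\[
 \lambda(\eps)=\log\log\log(1/\eps)\ge1 .
\]

\paragraph{Searches.}
In a \emph{search instance} with budget $S$, every trajectory has at most
$S$ transitions and ends at a terminal state with a nonnegative value.
Draw all trajectories in advance. Let $X_i$ be the terminal value of arm
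$i$, and $M=\max_iX_i$. A history $H$ consists of a prefix of each
trajectory. Let $y(H)$ be the largest value of an arm finished in $H$, or
zero if there is none, and let $y_0$ be its initial value.

A \emph{search} is a deterministic adaptive rule of play. Its value $Y$ is
$y$ at its final history. Let $Y^*$ be the value of a fixed optimal search
with at most $S$ plays; randomization does not improve on it. Put
\[
 V_S=\E Y^*,\qquad \rho=\E M-V_S,\qquad R=\E M-y_0 .
\]
Starting every arm at its current state in $H$ defines $V_S(H)$, $\rho(H)$
and $R(H)$.

A search ends at $H$ exactly when the trajectories begin with the prefixes
in $H$. Hence, given the histories of any number of searches, the unseen
parts of the trajectories are independent Markov chains. In particular,
given the final history $H$ of one search, the plays of the optimal search
outside $H$ form a search from $H$ with at most $S$ plays and value
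$\max\{y(H),Y^*\}$. Thus
\begin{equation}\label{eq:info}
 \E V_S(H)\ge V_S,\qquad \E\rho(H)\le\rho,\qquad \E R(H)\le R .
\end{equation}
We can also run several searches in turn, reusing observed transitions,
and obtain the largest of their values.

\begin{lemma}\label{lem:finish}
End every arm at depth $T$, if it has not ended earlier, and give each
terminal state $u$ the value $r_u$. Then $V_{2T}\ge\OPT_T$.
\end{lemma}
\begin{proof}
Run an optimal policy and then finish the arm it selects. This takes at
most $2T$ plays. By \eqref{eq:sub}, finishing does not decrease the
expected payoff of that arm.
\end{proof}

\paragraph{Priority searches.}
Suppose every nonterminal state has a real index. The \emph{level} of a
history is the maximum of $y$ and the indices of the unfinished arms.
A \emph{block} takes an unfinished arm of largest index $z$ and plays it
until it finishes or its index falls below $z$. Call $z$ the height of the
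block. Successive heights are nonincreasing.

The \emph{priority search with allowance $B$} starts a new block as long as
it has made fewer than $B$ plays and the level exceeds $y$. It makes fewer
than $B+S$ plays. Let $Z$ be its final level. The search \emph{settles} if
$Z=y$, and otherwise it \emph{stalls}. A stalled search has made at least
$B$ plays, and all its blocks had height at least $Z$.

\paragraph{Bisection.}
Put $J=\lceil\log\log(1/\eps)\rceil$. Suppose that tests $0,\dots,J$ are
searches that pass or fail, each started from the history left by the
previous test. Begin with the pair $(-1,J+1)$ and run a test midway between
its entries. Its number replaces the upper entry on a pass and the lower
entry on a failure. After $O(\lambda(\eps))$ tests the entries are adjacent.
Then test $0$ has passed, or test $J$ has failed, or some test $j$ has
failed and test $j+1$ has passed, in either order.

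\section{All thresholds at once}
\label{sec:thresholds}

\subsection{An index for the failure rate}

For $\beta>1$ and a threshold $x$, let $W_x(u)$ be the indicator that the
value of $u$ is below $x$ when $u$ is terminal. At other states set
\[
 W_x(u)=\min\Big\{1,\ \beta\sum_vp_{uv}W_x(v)\Big\},\qquad
 z_\beta(u)=\max\Big\{x:\beta\sum_vp_{uv}W_x(v)\le1\Big\}.
\]
As a function of $x$, $W_x$ is nondecreasing and left-continuous, and jumps
only at terminal values. So the maximum exists and is a terminal value.

\begin{lemma}\label{lem:rate}
Use the index $z_\beta$, starting from a history $H$.

(a) If the level of $H$ is below $x$, every search from $H$ with at most
$S$ plays has $\Prb(Y<x)\ge\beta^{-S}$.

(b) Let the priority search with allowance $B\ge S$ end with value $y$ and
level $Z$. Conditionally on $H$ and on the history of any other search with
at most $S$ plays,
\[
 \Prb(\text{stall})\le\beta^{S-B},\qquad
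 \Prb(y<x\le Z)\le\beta^{S-B}\,\Prb(x\le Z)\quad\text{for every }x .
\]
\end{lemma}
\begin{proof}
(a) The process $\beta^t\prod_iW_x(u_i)$, after $t$ plays, is a
submartingale. It starts at one and vanishes when $y\ge x$.

(b) Call a play new if the other search did not make it. Call a block of
height $z$ a hit if it finishes its arm with value at least $z$. A hit
makes the search settle. The new plays of a block form a suffix, starting
at a state $u$ with $z_\beta(u)\ge z$. Along this suffix $\beta^tW_z$ is a
martingale, and at its end $W_z=\ind\{\text{no hit}\}$. Given the earlier
blocks, therefore,
\[
 \E\big[\beta^{\,\text{new plays in the block}}\,\ind\{\text{no hit}\}\big]\le1 .
\]
This also holds for a block without new plays.

Let $t_x$ count the new plays in blocks of height at least $x$, and let $A$
be the event that none of these blocks is a hit. Multiplying over blocks
gives $\E[\beta^{t_x}\ind_A]\le1$. With $x=-\infty$, a stall implies $A$ and
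$t_x\ge B-S$, which proves the first bound. For general $x$, the event
$D=\{y<x\le Z\}$ implies the same two facts, so
\[
 (\beta^{B-S}-1)\Prb(D)\le1-\Prb(A)\le\Prb(y\ge x).
\]
Adding $\Prb(D)$ to both sides proves the second bound.
\end{proof}

\begin{proposition}[Threshold search]\label{prop:threshold}
There is a search with $O(S\lambda(\eps))$ plays whose value $Y$ satisfies
\begin{equation}\label{eq:threshold}
 \Prb(Y<x)\le5\,\Prb(Y'<x)+\eps
\end{equation}
for every $x$ and the value $Y'$ of every search with at most $S$ plays.
\end{proposition}
\begin{proof}
Let $\beta_j=(1+1/S)^{2^j}$ and $b_j=\beta_j^S$. Then $2\le b_0<e$ and
$b_{j+1}=b_j^2$. Test $j$ is the priority search for $z_{\beta_j}$ with
allowance $4S$, and it passes if it settles. Run the bisection.
By Lemma~\ref{lem:rate}(b), test $j$ fails with probability at most
$b_j^{-3}$ given the past, whether or not we also condition on the
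competing search.

Put $p=\Prb(Y'<x)$. Let $E$ be any event, determined at the end of test
$j$, on which that test passes with $y<x$. Lemma~\ref{lem:rate}(a) gives
\begin{equation}\label{eq:pass}
 \Prb(E)\le b_j\,\Prb(E,\ Y'<x).
\end{equation}
Split $\{Y<x\}$ by the outcome of the bisection. A pass of test $0$
contributes at most $b_0p$, and a failure of test $J$ at most
$b_J^{-3}\le\eps$.

Suppose test $j+1$ passes and test $j$ fails later. The pass with $y<x$ has
probability at most $b_{j+1}p$, so this case contributes at most
$b_{j+1}b_j^{-3}p=p/b_j$. For the opposite order, apply \eqref{eq:pass} to
the event that both have happened. Since
$\Prb(j\text{ fails},\,Y'<x)\le b_j^{-3}p$, the contribution is again at
most $p/b_j$. Finally, $e+2\sum_{j\ge0}2^{-2^j}<5$.
\end{proof}

\subsection{Tightness of the threshold search}

The next example shows where a triple logarithm comes from. It needs no
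computational assumption.

\begin{proposition}
For each $r\ge2$ there are an instance with $S=1$ and an $\eps$ with
$\lambda(\eps)\le(1+o(1))r$ for which no search with $r$ plays satisfies
\eqref{eq:threshold}.
\end{proposition}
\begin{proof}
Let $K=2^{r+1}-1$, $\eta_{K+1}=1/2$, $\eta_j=\eta_{j+1}^r/7$ and
$\eps=\eta_1$. Then $\log(1/\eps)\le4r^K$. One play of arm $j\le K$ reveals
value zero with probability $\eta_j$, and value $j$ otherwise.

We follow one path of the search, keeping a pair $(a,b)$ that starts at
$(0,K+1)$. An arm $j\le a$ comes out positive, and an arm $j\ge b$ comes out
zero. For $a<j<b$, either take the positive outcome and set $a=j$, or take
zero and set $b=j$, whichever leaves $b-a$ larger. After $r$ plays some
integer $x$ has $a<x<b$. On this path $Y<x$, and its probability is at least
$\eta_{x+1}^r=7\eta_x$. Playing arm $x$ gives $\Prb(Y'<x)=\eta_x$.
\end{proof}

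\section{Few arms}
\label{sec:few}

Proposition~\ref{prop:threshold} says nothing about thresholds that the
optimum usually misses. For those we put a price on further plays. We show
that the required price has a light tail above a computable scale, so a
doubly exponential list of prices suffices.

\begin{theorem}[Regret within $O(n^2)$]\label{thm:few}
On $n$ arms there is a search with $O(S\lambda(\eps))$ plays and
\[
 \E[M-Y]\le16n^2(\rho+\eps R).
\]
\end{theorem}

\begin{proof}
Assume $R>0$. For a state $u$ of an arm with terminal value $X$, define
\[
 q(u)=\min\Big\{x:\Prb(X>x\mid u)\le\frac1{2n}\Big\},\qquad
 e_u(x)=\E[(X-x)^+\mid u].
\]
For $\mu>0$, let $\zeta_\mu(u)$ be the unique solution $x$ of $e_u(x)=\mu$.

\paragraph{The floor.}
The \emph{floor} $\ell$ of a history is the maximum of $y$ and the
$(S+1)$st largest $q(u)$ among states played so far, if there are that
many. It never decreases. Let $Y'$ be the value of any search with at most
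$S$ plays. The floor reached by any other search satisfies
\begin{equation}\label{eq:floor}
 \E(\ell-Y')^+\le2n^2\,\E[M-Y'].
\end{equation}
To see this, condition on the history $H'$ of the first search and fix
$x>Y'$. If $\ell\ge x$, then some $X_i\ge x$, or some state with
$q(u)\ge x$ lies on a trajectory and was not played in $H'$. In both cases
the martingale $\Prb(X_i\ge x\mid u)$ of some arm exceeds $1/(2n)$ at or
after its current state in $H'$. Doob's maximal inequality gives
$\Prb(\ell\ge x\mid H')\le2n\sum_i\Prb(X_i\ge x\mid H')$. Integrating over
$x>Y'$ proves \eqref{eq:floor}.

First run the priority search for $q$ with allowance $S+1$. Let $H_0$ be
its history and $\ell_0$ its floor. Whether it settles or stalls, its level
is at most $\ell_0$. So every current state has $q(u)\le\ell_0$. Until the
last step, condition on $H_0$ and start all trajectories there.

\paragraph{The prices.}
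Let $p(\mu)$ be the probability that more than $S$ nonterminal states on
the trajectories satisfy $e_u(\max\{M,\ell_0\})\ge\mu$. On this event an
optimal search from $H_0$, of value $Y'\le M$, leaves a state with
$e_u(Y')\ge\mu$ unplayed. Doob's inequality, given its history, yields
$\mu p(\mu)\le\sum_i\E(X_i-Y')^+\le n\rho(H_0)$. Set
\[
 a=\eps R+\sup_{\mu>0}\mu p(\mu),\qquad \mu_j=2a\cdot2^{2^j},
\]
where $R$ refers to the original instance. By \eqref{eq:info}, the
expectation of $a$ over $H_0$ is at most $n\rho+\eps R$.

Test $j$ is the priority search for $\max\{q,\zeta_{\mu_j}\}$ with allowance
$9S$. It passes if its final level is at most the floor at that time.
Run the bisection.

\paragraph{Failure is unlikely.}
Fix $j$. For $x\ge\ell_0$, take the last state with $q(u)\le x$ on the
trajectory of arm $i$. Let $D_i(x)\le S$ count the earlier states with
$e_u(x)\ge\mu_j$. Put
\[
 L_j=\max_{x\ge\ell_0}\sum_iD_i(x),
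\]
and let $L_j^{-i}\le L_j$ be the same quantity without arm $i$.

Suppose test $j$ fails at level $x$. It has played at least $9S$ states of
index at least $x$. Since $x$ exceeds the floor, at most $S$ of them have
$q(u)\ge x$, and the rest have $e_u(x)\ge\mu_j$. All current states have
$q(u)\le x$. Therefore
\begin{equation}\label{eq:fail}
 \text{test $j$ fails}\ \Longrightarrow\ L_j\ge8S
 \ \Longrightarrow\ L_j^{-i}>6S\ \text{ for every }i .
\end{equation}

Next we show $\Prb(L_j>S)\le2p(\mu_j)$. Let $A_k$ be the event that some
$x\ge\ell_0$ has $\sum_iD_i(x)>S$ and $X_1,\dots,X_k\le x$. Fix all
trajectories except that of arm $k$. Then $A_{k-1}$ occurs exactly when arm
$k$ reaches a state $v$ for which some $x\ge\ell_0$ satisfies $q(v)\le x$,
$X_1,\dots,X_{k-1}\le x$, and
\[
 \#\{u\text{ before }v:e_u(x)\ge\mu_j\}+\sum_{i\ne k}D_i(x)>S .
\]
Stop at the first such state and fix such an $x$. With conditional
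probability at least $1-1/(2n)$ we have $X_k\le x$, and then $A_k$ occurs.
Hence $\Prb(A_n)\ge\Prb(A_0)/2$. Here $A_0=\{L_j>S\}$, and
$\Prb(A_n)\le p(\mu_j)$ because $e_u$ is nonincreasing. Thus
$\Prb(L_j>S)\le2p(\mu_j)\le2^{-2^j}$.

We amplify this by the argument of \citet{hj1974}. Add arms one at a time
until the maximum defining $L_j$ first exceeds $S$. It is then at most $2S$.
The remaining arms are independent of those added, and their maximum is
stochastically at most $L_j$. So
$\Prb(L_j>2S+t)\le\Prb(L_j>S)\Prb(L_j>t)$ for $t\ge0$, and
\begin{equation}\label{eq:cube}
 \Prb(L_j^{-i}>6S)\le2^{-3\cdot2^j}.
\end{equation}

\paragraph{Regret above the floor.}
Let $\ell$ be the floor after the bisection, and fix an arm $i$. If test $j$
passes with floor $\ell'$ and leaves this arm at $u$, then
$e_u(\ell')\le\mu_j$. So $(X_i-\ell)^+\le(X_i-\ell')^+$ has expectation at
most $\mu_j$, even given that history and the complete trajectories of all
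other arms. Those trajectories determine every $L^{-i}_k$. Splitting by the
outcome of the bisection and using \eqref{eq:fail} and \eqref{eq:cube},
\[
 \E(X_i-\ell)^+\le\mu_0+\sum_{j<J}\mu_{j+1}2^{-3\cdot2^j}
   +2^{-3\cdot2^J}\E(X_i-\ell_0)^+\le6a+\eps\,\E(X_i-\ell_0)^+ .
\]
Sum over arms and average over $H_0$ to obtain
$\E(M-\ell)^+\le6n^2\rho+7n\eps R$.

\paragraph{Reaching the floor.}
Finally run the threshold search from the current history. Integrate
\eqref{eq:threshold} over $y<x\le\ell$, and apply \eqref{eq:floor} to the
optimal search and to the empty search:
\[
 \E(\ell-Y)^+\le5\,\E(\ell-Y^*)^++\eps\,\E[\ell-y_0]
 \le10n^2\rho+2n^2\eps R .
\]
Adding the last two bounds proves the theorem.
\end{proof}

\section{Value-preserving truncation}
\label{sec:cut}

A \emph{scheme with error $\eps$ and overhead $r$} takes a budget $S$ and a
search instance, and runs a search with at most $rS$ plays and
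$\E Y\ge V_S-\eps R$.

\subsection{Reduce to logarithmically many arms}

\begin{lemma}\label{lem:kernel}
Let $0<\delta\le1/16$, $\Lambda=\lceil\log(1/\delta)\rceil$ and
$m=18\Lambda+1$. A scheme with error $\delta$ and overhead $r$ for at most
$m$ arms gives a scheme with error $4\delta$ and overhead
$4r+O(\lambda(\delta))$ for any number of arms.
\end{lemma}

\begin{proof}
Let $\beta=1+1/(100S)$, so that $\beta^{400S}\ge5$. Run the priority search
for $z_\beta$ with allowance $401S$. Let it end at $H_1$ with value $y_1$
and level $Z$. Every value $Y$ satisfies
\begin{equation}\label{eq:split}
 Y=Z-(Z-Y)^++(Y-Z)^+ .
\end{equation}
We run two searches from $H_1$, one for each of the last two terms, and let
$Y$ be the better of their values.

\paragraph{Below the level.}
Run the threshold search with error $\delta$. For each $x$,
\begin{align*}
 \Prb(Y<x\le Z)&\le5\,\Prb(Y^*<x,\ y_1<x\le Z)+\delta\,\Prb(y_1<x\le Z)\\
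  &\le\Prb(Y^*<x\le Z)+\delta\,\Prb(y_1\ge x).
\end{align*}
The second line uses Lemma~\ref{lem:rate}(b) twice, the first time
conditionally on the optimal search. This is where the factor five
disappears. Integrating over $x>y_0$ gives
\begin{equation}\label{eq:below}
 \E(Z-Y)^+\le\E(Z-Y^*)^++\delta R .
\end{equation}

\paragraph{Cutting the arms.}
Condition on $H_1$. Give each terminal state the reward $(X-Z)^+$, and
charge a price $\mu\ge0$ per play. The optimal surplus $G_\mu(u)$ of one arm
is its reward at a terminal state, and is
$\max\{0,-\mu+\sum_vp_{uv}G_\mu(v)\}$ elsewhere. Let $\gamma(u)$ be the
largest price at which the second entry is nonnegative. The rules ``play
while $\gamma\ge\mu$'' and ``play while $\gamma>\mu$'' are both optimal at
price $\mu$.

If finishing all arms takes at most $11S$ plays in expectation, let
$\tau_i$ be the time to finish arm $i$. Otherwise take the largest $\mu$
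among the numbers $\gamma(u)$ for which the first rule, applied to every
arm, makes at least $10S$ expected plays. The second rule makes fewer.
Changing the rule one arm at a time gives stopping times with
$10S\le\sum_i\E\tau_i\le11S$.

The \emph{cut instance} ends arm $i$ at $\tau_i$. Its value $\xi_i$ is
$(X_i-Z)^+$ if the original arm has finished, and zero otherwise. Write $V'$
for its optimum and $R'=\E\max_i\xi_i$. For $x$ just above $Z$, the
submartingale $\beta^tW_x$ of arm $i$ starts at one. Hence
$1\le\E\beta^{\tau_i}-\Prb(\xi_i>0)$. Since $\beta^t-1\le t/(50S)$ for
$t\le S$,
\begin{equation}\label{eq:rare}
 \sum_i\Prb(\xi_i>0)\le0.22,\qquad\text{and so}\qquad
 \sum_i\E\xi_i\le2R' .
\end{equation}
The second bound holds because $\xi_i$ is the maximum whenever all other
values are zero.

\paragraph{The cut loses no value.}
We claim that
\begin{equation}\label{eq:cut}
 V'_{4S}\ge\E[(Y^*-Z)^+\mid H_1].
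\end{equation}
This is clear if all arms are finished at $\tau_i$ by the first choice
above. Otherwise imitate the optimal search in the cut instance, simulating
its plays beyond the cuts with private randomness. An unfinished arm has
$G_\mu=0$ at its cut. So the expected reward collected beyond the cuts is at
most $\mu$ times the expected number of plays there, and the imitation
loses at most $\mu S$.

If the imitation found no positive value, run the remaining arms to their
cuts one at a time. Start no further arm once a positive value has been
found or $2S$ additional plays have been made. The total is at most $4S$
plays. As $G_\mu\ge0$, the expected gain is at least $\mu$ times the
expected number of additional plays. At least $2S$ such plays are made when
all $\xi_i=0$ and $\sum_i\tau_i\ge3S$. The variance of $\sum_i\tau_i$ is at
most $S$ times its mean. By \eqref{eq:rare} and Chebyshev's inequality, this
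event has probability at least $1-0.22-10/49>1/2$. The gain is therefore at
least $\mu S$, proving \eqref{eq:cut}.

\paragraph{Above the level.}
Play each arm of the cut instance until it ends or has been played
$\lfloor S/\Lambda\rfloor$ times. This reveals
$U_i=\min\{1,\Lambda\tau_i/S\}$ and takes at most $SU_i/\Lambda$ plays.
An arm that has not ended has $U_i=1$. Abort if the running sum of the $U_i$
exceeds $18\Lambda$. This phase makes at most $19S$ plays.

An abort implies $\sum_{k\ne i}U_k>17\Lambda$ for every $i$. That event is
independent of $\xi_i$. Since $\E2^{U_k}\le1+\E U_k$ and
$\sum_k\E U_k\le11\Lambda$, its probability is at most
$e^{11\Lambda}2^{-17\Lambda}\le\delta$. By \eqref{eq:rare},
$\E[\max_i\xi_i\,\ind\{\text{abort}\}]\le2\delta R'$.

If there is no abort, keep the at most $18\Lambda$ unfinished arms and the
best finished one. Run the given scheme on them with budget $4S$. By
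\eqref{eq:info}, the expected value obtained in the cut instance is at least
$V'_{4S}-3\delta R'$. Now average over $H_1$, using \eqref{eq:cut} and
$\E R'\le R$:
\[
 \E(Y-Z)^+\ge\E(Y^*-Z)^+-3\delta R .
\]
Together with \eqref{eq:split} and \eqref{eq:below}, this proves the lemma.
\end{proof}

\subsection{Remove the dependence on the number of arms}

\begin{lemma}\label{lem:close}
A scheme with error $1/(16m^3)$ and overhead $r$ gives, for every
$0<\delta\le1/16$, a scheme with error $\delta$ and overhead
$2r+O(\lambda(\delta))$ for at most $m$ arms.
\end{lemma}
\begin{proof}
After an optimal search, finish the arm with the largest conditional
expectation of $(X_i-Y^*)^+$. This shows $V_{2S}\ge V_S+\rho/m$.
Run the search of Theorem~\ref{thm:few} with error $\delta$. It ends at a
history $H$ with $\E R(H)\le16m^2(\rho+\delta R)$. Then run the given scheme
from $H$ with budget $2S$. By \eqref{eq:info},
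\[
 \E Y\ge V_{2S}-\frac{\E R(H)}{16m^3}
 \ge V_S+\frac\rho m-\frac{\rho+\delta R}m\ge V_S-\delta R .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Under \eqref{eq:sub}, there is a deterministic policy, executable in time
polynomial in $N$ and $\log(1/\eps)$, that makes
$O(T\log\log\log(1/\eps))$ plays on every run and has value at least
$\OPT_T-\eps$. There is also a deterministic polynomial-time policy that
makes $O(T\log\log N)$ plays and has value at least $\OPT_T$.
\end{theorem}
\begin{proof}
Finishing every arm is a scheme with no error and overhead $m$ for $m$ arms.
Lemma~\ref{lem:kernel} turns it into a scheme for all instances with error
$\eps$ and overhead $r_0(\eps)=O(\log(1/\eps))$.
Lemmas~\ref{lem:close} and~\ref{lem:kernel} turn schemes of overhead $r_k$
into schemes of overhead
\[
 r_{k+1}(\eps)\le8\,r_k\Big(\frac1{16m^3}\Big)+O(\lambda(\eps)),
 \qquad m=O(\log(1/\eps)).
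\]
Hence $r_1(\eps)=O(\log\log(1/\eps))$ and $r_2(\eps)=O(\lambda(\eps))$.
Apply the last scheme to the instance of Lemma~\ref{lem:finish}, where
$S=2T$ and $R\le1$. Then select an arm of largest payoff.

\paragraph{Exactness.}
Let $D\le2^N$ be the product of the denominators in the input. No run uses
a transition twice, so the value of every deterministic policy is a multiple
of $1/D$. So is $\OPT_T$. With $\eps=2^{-N-4}$, a value of at least
$\OPT_T-\eps$ is therefore at least $\OPT_T$.

\paragraph{Computation.}
Backward induction on single arms gives $z_\beta$, $q$ and the piecewise
linear functions $e_u$, and hence $\zeta_\mu$. The index $\gamma$ is a
Gittins index of a finite chain, computable in polynomial time
\citep{gittins2011}. The law of $M$ is a product of single-arm distribution
functions. To compute $p(\mu)$, sum over the possible values $x$ of
$\max\{M,\ell_0\}$. For each $x$, convolve the single-arm laws of the number
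of states with $e_u(x)\ge\mu$, restricted to $X_i\le x$. If $x>\ell_0$,
subtract the same convolution restricted to $X_i<x$. The supremum defining
$a$ is attained at one of the numbers $e_u(x)$, unless it is zero.
Since $2^J=O(\log(1/\eps))$ and the recursion has constant depth, all
numbers have polynomial length.
\end{proof}

\section{A constant overhead is not enough}
\label{sec:hard}

ETH asserts that 3-SAT on $n$ variables requires time $2^{\Omega(n)}$
\citep{ip2001}. We also use the following hardness of set cover
\citep{raz1997,dinur2014}. For some $c>0$, given a set system of size $\nu$
whose sets cover its universe, and an integer $k$, it is NP-hard to
distinguish whether $k$ sets suffice for a cover or $ck\log\nu$ sets do not.

\subsection{An elimination game}

A \emph{game} on a finite set $\Omega$ is a collection of rooted trees,
called arms. Each leaf carries an \emph{answer}, which is a subset of
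$\Omega$. Below every internal node, each singleton must occur as an answer.
In a move, the player names an unfinished arm and the adversary advances it
along an edge. An element is \emph{alive} if it belongs to all answers
reached so far. The game is \emph{$t$-easy} if the player can force at most
one element to be alive within $t$ moves. An adversary \emph{survives $B$
moves} if at least three elements are alive after any $B$ or fewer moves.

We will convert a game into a bandit instance whose length is exponential in
$|\Omega|$, provided its answers are intervals. The next lemma lets us shrink
$\Omega$ and then obtain intervals, losing only a constant factor in the gap
each time.

Let $A_v\subseteq\Omega'$ be given for all words $v$ of length at most $d$
over $\Omega$, with $A_{v\omega}\subseteq A_v$. Let $\mathcal C$ be a family of
subsets of $\Omega'$. Suppose that:
\begin{itemize}
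\item[(i)] if neither of $v,w$ is a prefix of the other, then $A_v\cap A_w$
lies in a member of $\mathcal C$;
\item[(ii)] every $A_v$ has at least three elements outside the union of any
$d$ members of $\mathcal C$.
\end{itemize}

\begin{lemma}[Lifting]\label{lem:lift}
From these sets, a game on $\Omega$ and an integer $t$, one can construct a
game on $\Omega'$ with the following properties. If the old game is $t$-easy,
the new game is $4dt$-easy. An efficient adversary surviving $dt$ moves in the
old game gives one surviving $d^2t/3$ moves in the new game. The construction
is polynomial in the old game, $t$, $|\Omega|^d$, $|\Omega'|$ and $|\mathcal C|$.
\end{lemma}

\begin{proof}
Put $s=dt$. A \emph{check} is a path of $s$ moves, the last of which branches
to some listed answers and to all singletons of $\Omega'$. Let $\Off(v)$ be the
set of words that agree with a prefix of $v$ of the same length except in
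their last letter. The new game has three kinds of arms.
\begin{enumerate}
\item For each $v$ with $|v|<d$, take a copy of the old game. Replace each leaf
with answer $L$ by a check listing $A_w$ for
$w\in\Off(v)\cup\{v\omega:\omega\in L\}$.
\item For each $v$ with $|v|=d$, take a check listing $A_w$ for $w\in\Off(v)$.
\item For each $C\in\mathcal C$, take a check listing $\Omega'\setminus C$.
\end{enumerate}
Checks of the first two kinds are said to be at $v$.

\paragraph{The player.}
Win the copy at the empty word without entering its checks. Append the
surviving letter to the word, or any letter if none survives, and repeat.
After at most $dt$ moves this gives a word $v$ of length $d$.

A singleton answer wins at once, so assume none is given. Complete the check
at $v$. Its answer is $A_w$ with $w=v'\omega\in\Off(v)$. In the copy at $v'$,
some arm has reached an old answer that excludes $\omega$. Complete its check.
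The answer is $A_{w'}$, where neither of $w,w'$ is a prefix of the other.
By (i), a check of the third kind now leaves nothing alive. The total is at
most $dt+3s=4dt$ moves.

\paragraph{The adversary.}
The adversary keeps a word $w$, initially empty. In a copy at a proper prefix
of $w$, it steers every old arm to the singleton of the next letter of $w$.
In each other copy it follows the old strategy. The \emph{load} of a word
counts the moves outside checks in all copies at that word or its extensions.

The adversary appends a letter to $w$ whenever the load of $w$ reaches $s$, and
also just before it answers a check at some word $v$. The copy at $w$ has then
received at most $s$ moves, so three letters $\omega$ are alive in it. In the
second case, discard a letter for which $w\omega$ is a prefix of $v$. Two
letters remain, and for one of them the load of $w\omega$ is at most $s/2$.
Append it. This letter stays alive in its copy from then on. In $ds/3$ moves
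there are at most $2d/3$ extensions caused by load and at most $d/3$ completed
checks. So $|w|\le d$ throughout.

When a check at $v$ is answered, $w$ is not a prefix of $v$. Either some prefix
of $w$ lies in $\Off(v)$, or $v$ is a proper prefix of $w$ and the next letter
of $w$ lies in the old answer $L$. In both cases the adversary can give an
answer containing $A_w$. It answers checks of the third kind by
$\Omega'\setminus C$. By (ii), three elements of the final $A_w$ remain alive.
\end{proof}

\subsection{From set cover to Bayesian arms}

\begin{theorem}\label{thm:hard}
Assume ETH, and fix $C\ge1$ and $0\le\gamma<1/2$. No deterministic algorithm
running in time polynomial in $N$ and $\log(1/\eps)$ guarantees
$\SR(\ALG)\le C\,\SR_T+\eps$ with overhead $O(\lambda(\eps)^\gamma)$.
No deterministic polynomial-time algorithm guarantees
$\SR(\ALG)\le C\,\SR_T$ with overhead $O((\log\log N)^\gamma)$.
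Both statements hold for exchangeable observations in $[0,1]$.
\end{theorem}

\begin{proof}
Take a set cover instance with universe $\Omega$ and large size $\nu$, and let
$g=144\lceil(\log\nu)^{1/3}\rceil$. For each set, create a one-move arm whose
answers are its complement and all singletons. If $k$ sets cover $\Omega$,
this game is $k$-easy. In the negative case, the adversary that always answers
the complement survives $gk$ moves, since $gk+2$ sets do not cover $\Omega$.

\paragraph{Shrinking the ground set.}
We use graphs of polynomials, as in \citet{nw1994}. Let
$\kappa=\lceil\log\nu\rceil$, and let $h$ be a prime between $g\kappa+3$ and
twice that number. Assign distinct polynomials $f_\omega$ over $\mathbb F_h$ of
degree below $\kappa$ to the elements of $\Omega$. Put
\[
 \Omega'=\mathbb F_h\times\mathbb F_h^{\,g},\qquad
 A_v=\{(x,\sigma):\sigma_j=f_{v_j}(x)\text{ for all }j\le|v|\}.
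\]
Let $\mathcal C$ consist of the sets
$\{(x,\sigma):f_\omega(x)=f_{\omega'}(x)\}$ for $\omega\ne\omega'$.
Property (i) is immediate. Each $A_v$ has an element for every $x$, and each
member of $\mathcal C$ involves fewer than $\kappa$ values of $x$. This gives
(ii) with $d=g$. After lifting, the game is $t_1$-easy in the positive case,
where $t_1=4gk$. In the negative case the adversary survives $(g/12)t_1$ moves.

\paragraph{Obtaining intervals.}
Lift again with $d=g/12$, onto $(\Omega')^d\times\{1,2,3\}$ in lexicographic
order. Let $A_v$ consist of the elements beginning with $v$, and let
$\mathcal C=\{\emptyset\}$. Identify the ground set with $\{1,\dots,K\}$. Every
answer is now a nonempty interval. Put $t=4dt_1$ and $B=(g/144)t$. The game is
$t$-easy in the positive case, and the adversary survives $B$ moves in the
negative case. Each arm has depth at most $t$. If $\Gamma$ is the number of
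nodes, then
\[
 \log K=O(g^2\log g),\qquad K=\nu^{o(1)},\qquad \Gamma=\nu^{O(g)}.
\]
We let the adversary move arbitrarily whenever its strategy is undefined.

\paragraph{The arms.}
Set $\eta_K=1$ and $\eta_{b-1}=\eta_b^B/\Gamma^{2B+1}$. An edge into a leaf with
answer $[a,b]$ has weight $\eta_b$, and every other edge has weight one.
Transition probabilities are proportional to weights. Each internal node has
an edge of weight one, because every check offers $\{K\}$. So each probability
lies between its weight divided by $\Gamma$ and its weight. A leaf with answer
$[a,b]$ has payoff $\theta=1-\eta_1/\eta_a$, and the other payoffs are
conditional expectations of $\theta$. Take $T=t$ and $\eps=\eta_1$. Call one
minus the value of a policy its \emph{loss}.

Both $N$ and $\log(1/\eps)$ are at most $2^{O(K\log\nu)}=2^{\nu^{o(1)}}$. Hence
$\log\log N$ and $\lambda(\eps)$ are $O(g^2\log g)$, and either algorithm in the
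statement has overhead $o(g)$. Extend its policy by finishing the selected
arm. This preserves its value, and the extended policy makes at most $B$ plays.

\paragraph{Deciding set cover.}
In the positive case, follow the winning strategy and select the finished arm
whose answer has the largest left endpoint $a$. At most one element is alive,
so some answer reached has right endpoint at most $a$. The run therefore has
probability at most $\eta_a$, and it contributes at most $\eta_1$ to the loss.
There are at most $\Gamma^t$ runs. So the optimal loss is at most
$\Gamma^t\eta_1$, and the algorithm has loss at most $(C\Gamma^t+1)\eta_1$.

Suppose instead that some run of the extended policy ends with alive interval
$[a,b]$, where $a<b$. This run has probability at least $(\eta_b/\Gamma)^B$.
The answer of its selected arm has left endpoint at most $b-1$. The loss is
then at least
\begin{equation}\label{eq:margin}
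 \Big(\frac{\eta_b}\Gamma\Big)^B\frac{\eta_1}{\eta_{b-1}}=\Gamma^{B+1}\eta_1 .
\end{equation}
So in the positive case every run ends with at most one element alive. In the
negative case, the run against our adversary ends with at least three.
Simulating that one run decides the set cover instance in time
$2^{\nu^{o(1)}}$, which contradicts ETH.

\paragraph{Exchangeable observations.}
We hide the trajectories by the secret sharing of \citet{shamir1979}. Pad all
paths to length $t$, put $\delta=\eta_1/(2B)$, and name the nodes by elements of
a finite field whose size is the least power of two above $\Gamma+t/\delta$.
The latent variable of an arm consists of a trajectory $u_1,\dots,u_t$, with
final payoff $\theta$, and independent uniform polynomials $P_j$ of degree below
$j$ with $P_j(0)=u_j$.

With probability $\delta$, an observation is Bernoulli$(\theta)$. Otherwise it is
$1/2\pm c$ with a fair sign, where $c\in(0,1/2)$ encodes
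$(x,P_1(x),\dots,P_t(x))$ for a uniform $x\ne0$. The observations are
conditionally iid with mean $\delta\theta+(1-\delta)/2$. Any $j\le t$ distinct
points $x$ reveal $u_1,\dots,u_j$ and nothing else about the trajectory. The node
reached and the numbers of zeros, ones and plays therefore form a Markov state,
and the state graph to depth $B$ is only polynomially larger than before.

Within $B$ plays, a Bernoulli observation or a repeated point on an unfinished
arm occurs with probability at most $\eta_1$. Otherwise the arms behave as
before. After undoing the affine change of scale, policies thus transfer in both
directions with values changed by at most $\eta_1$. Take $\eps=\delta\eta_1$.
In the positive case the transferred policy has loss at most
$(C\Gamma^t+C+2)\eta_1$, which is still below \eqref{eq:margin}.
\end{proof}

The hard instances have large observation alphabets and extremely small
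regrets. We do not know whether a constant overhead suffices for Bernoulli arms,
or which exponent in $[1/2,1]$ is correct in general. The constants in
Theorem~\ref{thm:main} are large, and we have not optimized them.

\section{Certificates, unknown budgets and setups}
\label{sec:extensions}

\citet{guha2026} bounds the value $\OPT_B(H)$ of $B$ further plays at a history
$H$ by a linear programming dual. That bound can exceed the value of every
budget. For $n$ arms that each reveal value one with probability $1/n$, and zero
otherwise, it equals one when $B\ge n$, while perfect information is worth about
$1-e^{-1}$. Theorem~\ref{thm:main} gives a bound that a slightly larger budget
nearly attains.

\begin{corollary}[Certificate for stopping]
In time polynomial in $N$, $1/\eps$ and $\log(1/\delta)$, and without real plays,
one can compute a number $U$ that satisfies, with probability at least $1-\delta$,
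\[
 \OPT_B(H)\le U\le\OPT_{O(B\lambda(\eps))}(H)+3\eps .
\]
\end{corollary}
\begin{proof}
Simulate the policy of Theorem~\ref{thm:main} from $H$. By Hoeffding's
inequality, $O(\eps^{-2}\log(2/\delta))$ runs estimate its value within $\eps$.
Add $2\eps$ to the estimate.
\end{proof}

\begin{corollary}[Unknown budget]
There is one efficient sampling rule, independent of $T$, such that for every $T$,
selecting the largest payoff after $O(T\lambda(\eps))$ plays has value at least
$\OPT_T-\eps$.
\end{corollary}
\begin{proof}
Run the policies for $T=1,2,4,\dots$ in turn, reusing observations. By
\eqref{eq:sub}, the largest current payoff is a submartingale, so later plays
preserve each guarantee.
\end{proof}

\begin{corollary}[Setup costs]
Suppose that each entry to arm $i$ consumes an integer $c_i\ge0$ of the budget, in
addition to one unit per play. The guarantees of Theorem~\ref{thm:main} hold with
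total cost in place of the number of plays.
\end{corollary}
\begin{proof}
An arm with $c_i\ge T$ cannot be played, so make its root terminal. For
$1\le c_i<T$, group one setup and $c_i$ plays into a step. Represent the step by
$2c_i$ unit transitions, of which only the last changes the payoff or reveals
anything. A policy that plays this arm $w_i\ge1$ times pays at least $w_i+c_i$, and
can be imitated with $2c_i\lceil w_i/c_i\rceil\le2(w_i+c_i)$ transitions. By
\eqref{eq:sub}, the extra observations do not reduce its value. Apply
Theorem~\ref{thm:main} to the grouped arms with budget $2T$, and execute each step
when its last transition is requested. The real cost is at most the number of
transitions.
\end{proof}

\subsubsection*{AI Use Statement}
This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{99}\small
\bibitem[Atsidakou et~al.(2022)]{atsidakou2022}
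A.~Atsidakou, S.~Katariya, S.~Sanghavi and B.~Kveton.
Bayesian fixed-budget best-arm identification. arXiv:2211.08572, 2022.
\bibitem[Denardo et~al.(2007)]{denardo2007}
E.~V. Denardo, H.~Park and U.~G. Rothblum.
Risk-sensitive and risk-neutral multiarmed bandits.
\emph{Mathematics of Operations Research}, 32, 2007.
\bibitem[Dinur and Steurer(2014)]{dinur2014}
I.~Dinur and D.~Steurer. Analytical approach to parallel repetition.
\emph{STOC}, 2014.
\bibitem[Dumitriu et~al.(2003)]{dumitriu2003}
I.~Dumitriu, P.~Tetali and P.~Winkler. On playing golf with two balls.
\emph{SIAM Journal on Discrete Mathematics}, 16, 2003.
\bibitem[Gittins et~al.(2011)]{gittins2011}
J.~Gittins, K.~Glazebrook and R.~Weber.
\emph{Multi-armed Bandit Allocation Indices}. Wiley, second edition, 2011.
\bibitem[Goel et~al.(2010)]{GGM10}
A.~Goel, S.~Guha and K.~Munagala. How to probe for an extreme value.
\emph{ACM Transactions on Algorithms}, 7, 2010.
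\bibitem[Guha(2026)]{guha2026}
S.~Guha. Budgeted Bayesian bandits for future utilization.
arXiv:2610.24156, 2026.
\bibitem[Guha and Munagala(2007)]{GM07}
S.~Guha and K.~Munagala.
Approximation algorithms for budgeted learning problems. \emph{STOC}, 2007.
\bibitem[Guha and Munagala(2013)]{GM13}
S.~Guha and K.~Munagala.
Approximation algorithms for Bayesian multi-armed bandit problems.
arXiv:1306.3525, 2013.
\bibitem[Hoffmann-J{\o}rgensen(1974)]{hj1974}
J.~Hoffmann-J{\o}rgensen.
Sums of independent Banach space valued random variables.
\emph{Studia Mathematica}, 52, 1974.
\bibitem[Impagliazzo and Paturi(2001)]{ip2001}
R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences}, 62, 2001.
\bibitem[Komiyama et~al.(2021)]{komiyama2021}
J.~Komiyama, K.~Ariu, M.~Kato and C.~Qin.
Rate-optimal Bayesian simple regret in best arm identification.
arXiv:2111.09885, 2021.
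\bibitem[Ma(2018)]{Ma18}
W.~Ma. Improvements and generalizations of stochastic knapsack and Markovian
bandits approximation algorithms.
\emph{Mathematics of Operations Research}, 43, 2018.
\bibitem[Madani et~al.(2004)]{madani2004}
O.~Madani, D.~J. Lizotte and R.~Greiner. Active model selection.
\emph{UAI}, 2004.
\bibitem[Nisan and Wigderson(1994)]{nw1994}
N.~Nisan and A.~Wigderson. Hardness vs randomness.
\emph{Journal of Computer and System Sciences}, 49, 1994.
\bibitem[Raz and Safra(1997)]{raz1997}
R.~Raz and S.~Safra. A sub-constant error-probability low-degree test, and a
sub-constant error-probability PCP characterization of NP. \emph{STOC}, 1997.
\bibitem[Shamir(1979)]{shamir1979}
A.~Shamir. How to share a secret. \emph{Communications of the ACM}, 22, 1979.
\bibitem[Wang et~al.(2022)]{WGW22}
W.~Wang, A.~Gupta and J.~Williams. Probing to minimize.
\emph{ITCS}, 2022. arXiv:2111.01955.
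\bibitem[Weber(1992)]{weber1992}
R.~Weber. On the Gittins index for multiarmed bandits.
\emph{Annals of Applied Probability}, 2, 1992.
\bibitem[Weitzman(1979)]{weitzman1979}
M.~L. Weitzman. Optimal search for the best alternative.
\emph{Econometrica}, 47, 1979.
\bibitem[Xie et~al.(2026)]{xie2026}
Q.~Xie, Y.~He and N.~Cao.
Efficient cost-aware LLM evaluation via Bayesian bandit Gittins indices.
arXiv:2609.25645, 2026.
\end{thebibliography}

\end{document}
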